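\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Minimax Rates for Offline Imitation from Observations\\ with a Realizable Inverse Dynamics Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline imitation from observations in stochastic MDPs when the learner has only a finite policy class and a finite class of inverse dynamics models. It receives $M$ state-only expert trajectories and $N$ episodes of length $H$ from a known Markov logging policy. Suppose that both classes are realizable and have at most $2^D$ members, and that the log covers the expert's state-action occupancy with ratio $C$. We show that the minimax squared Hellinger error, at constant confidence, is of order
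\[
\min\Big\{1,\ \frac DM+\sqrt{\frac{CVD}{N}}+\frac{C\sqrt H\,D}{N}\Big\},
\]
where $V\le H$ is the expected number of expert actions per episode that a sample from the true inverse model mislabels. The upper bound holds for all parameters and extends to mismatched experts with a constant approximation factor. The lower bound holds when $C\ge40$ and $H\ge16(V+1)\log_2(2NH)$, on large state spaces, even if only the state occupancy has to be matched. Inverse models therefore suffice under stochastic dynamics, but Hellinger error $\varepsilon$ costs order $\varepsilon^{-4}$ logged episodes. For a matched expert, we show that a realizable state discriminator, as used in SMODICE, lowers this to order $\varepsilon^{-2}$. The results are statistical: our estimators enumerate the classes.
\end{abstract}

\section{Introduction}

Offline imitation from observations (IfO) asks an agent to reproduce a behavior that it has only watched. The expert supplies state-only trajectories, which we call \emph{videos}. Everything the agent knows about its own actions comes from a log collected by some other policy. SMODICE \citep{ma2022} showed that this can work in practice, even when the expert has a different body. It trains a discriminator between expert and logged states, fits a dual value function, and clones the reweighted log. However, its sampled value objective is biased under stochastic dynamics, and its finite-sample analysis is tabular. This leaves a basic question open. In a large stochastic environment, what must the agent be able to model in order to imitate from videos, and how much logged data does it then need?

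A common practical answer is an \emph{inverse dynamics model}, a classifier that predicts the action from two consecutive states \citep{torabi2018,baker2022}. Such a model never generates an observation and involves no Bellman backup. Its theoretical standing is weak. \citet{sun2019} observed that it depends on the policy that collected the data, and argued that in general it gives no guarantee unless it is trained on the expert's own actions. Existing guarantees instead rely on forward models, on Bellman-complete discriminators, or on action-labeled expert data.

We show that an inverse model of the \emph{log} is enough, and we determine its cost. Our estimator, the \textbf{P}essimistic \textbf{I}nverse-model \textbf{L}ikelih\textbf{O}od \textbf{T}ournament (PILOT), never labels the videos. It uses the inverse model to compute the likelihood of each video under each candidate policy, up to a factor that all policies share. Assume a known Markov logging policy, realizable classes of size $2^D$, and state-action coverage $C$ of the expert alone. Then PILOT reaches Hellinger error $\varepsilon$ with
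\begin{equation}\label{eq:intro}
M=O\Big(\frac{D}{\varepsilon^2}\Big)\ \text{videos}\qquad\text{and}\qquad
N=O\Big(CD\Big(\frac{V}{\varepsilon^4}+\frac{\sqrt H}{\varepsilon^2}\Big)\Big)\ \text{logged episodes}.
\end{equation}
Here $V$ counts the ambiguous actions in an expert episode. The number of videos does not depend on the horizon. It has the same form as the number of action-labeled demonstrations that behavior cloning needs for a stochastic expert \citep{foster2024}.

The exponents in the second bound are unusual, and we prove that both are necessary when $C\ge40$ and $H$ exceeds $V+1$ by a logarithmic factor. No finite number of additional videos removes either term, if the state space may be large. The $\varepsilon^{-4}$ term arises because an inverse model can be accurate on average over the log and still be slightly biased on the states that the expert visits. The learner cannot correct this bias unless it can recognize those states. This gives the state discriminator of SMODICE a precise statistical role: if it is also realizable and the expert is matched, the $\varepsilon^{-4}$ term disappears.

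Under the assumptions above, our contributions are: (i) a finite-sample guarantee for offline IfO in stochastic MDPs that needs no forward model, value function or density ratio, and that tolerates mismatched experts (Theorem~\ref{thm:upper}); (ii) a lower bound that matches all three terms up to absolute constants in the stated range (Theorem~\ref{thm:lower}); and (iii) a proof that a realizable state discriminator improves the exponent of the rate (Theorem~\ref{thm:disc}).

\para{Pedagogical example.}
Consider one state and two actions, which succeed with probabilities $0.6$ and $0.4$. The log chooses uniformly, and the expert always takes the first action. The exact inverse model gives the first action probability $0.6$ after a success and $0.4$ after a failure. Labeling the videos with this model and cloning the labels yields the first action with probability $0.6^2+0.4^2=0.52$, however much data is available. Now divide the model's output by the logging probability $1/2$. The first action scores $(1.2,0.8)$ on (success, failure), and the second scores $(0.8,1.2)$. These scores are proportional to the true likelihoods, so comparing their products over the videos identifies the expert's action.

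\section{Preliminaries}

\para{Markov decision processes.}
We consider an MDP with horizon $H$, disjoint countable state layers $\mc S_1,\dots,\mc S_{H+1}$, a finite action set $\mc A$, an initial distribution, and transitions $T(s'\mid s,a)$. Policies are Markov and may be stochastic, unless stated otherwise. We write $T_\pi(s'\mid s)=\sum_a\pi(a\mid s)T(s'\mid s,a)$. A video is a sequence $x=(s_1,\dots,s_{H+1})$, and $P^\pi$ is its law under $\pi$. We write $d_t^\pi$ for the law of $(s_t,a_t)$ and for its state marginal. The state occupancy $d^\pi$ is the law of a uniformly random frame of the video. The notation $\lesssim$ hides absolute constants.

\para{Divergences.}
We use the squared Hellinger distance $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies $\mathrm{TV}^2\le h^2\le\mathrm{KL}$. In particular, $h(P,Q)$ bounds the difference in expected return for every reward on videos with values in $[0,1]$.

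\para{Offline imitation from observations.}
The learner receives $N$ independent episodes, with actions, from a Markov logging policy $\beta$. It also receives $M$ independent videos from a law $P^E$, whose state occupancy is $d^E$. It has a finite policy class $\Pi$ and cannot interact with the MDP. We call the expert \emph{matched} if $P^E=P^{\pi^*}$ for some $\pi^*\in\Pi$. Otherwise $P^E$ is arbitrary, and may come from an agent with different actions and dynamics. By data processing, $h(d^\pi,d^E)\le h(P^\pi,P^E)$. We prove upper bounds for the larger of these errors and lower bounds for the smaller.

\begin{definition}[Inverse model]
An inverse model is a map $\rho$ from pairs $(s,s')$ to distributions on $\mc A$. It is \emph{true} if $\rho(a\mid s,s')=\beta(a\mid s)T(s'\mid s,a)/T_\beta(s'\mid s)$ whenever $T_\beta(s'\mid s)>0$. We write $\rho^*$ for a true inverse model.
\end{definition}

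\begin{definition}[Coverage and ambiguity]
The coverage $C(\pi)$ is the least $C$ such that $d^\pi_t(s,a)\le C\,d^\beta_t(s,a)$ for all $t\le H$, $s$ and $a$. The ambiguity of $\pi$ is
\[
V(\pi)=\E_\pi\sum_{t=1}^H\big(1-\rho^*(a_t\mid s_t,s_{t+1})\big)\in[0,H].
\]
\end{definition}

The ambiguity is zero when consecutive states determine the action. Finite coverage is stronger than the condition of \citet{ma2022}, which only concerns the support of the state marginals. Some coverage of actions is unavoidable, since the log need not distinguish two actions that it never tries.

\section{The PILOT Algorithm}

We first turn an inverse model into a likelihood (Section~\ref{sec:lik}). We then give the two steps of PILOT (Sections~\ref{sec:inv} and~\ref{sec:pol}) and the matching lower bound (Section~\ref{sec:low}). All proofs are in the appendices.

\subsection{Inverse-Model Likelihoods}\label{sec:lik}

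\begin{assumption}\label{ass:main}
The learner knows $\beta$ and has a finite class $\mc I$ that contains a true inverse model $\rho^*$.
\end{assumption}

For a policy $\pi$ and an inverse model $\rho$, define
\begin{equation}\label{eq:G}
g^\rho_\pi(s,s')=\sum_{a:\,\beta(a\mid s)>0}\frac{\pi(a\mid s)}{\beta(a\mid s)}\,\rho(a\mid s,s'),
\qquad
G^\rho_\pi(x)=\prod_{t=1}^Hg^\rho_\pi(s_t,s_{t+1}).
\end{equation}
We omit the superscript when $\rho=\rho^*$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
T_\beta(s'\mid s)\,g_\pi(s,s')=\sum_{a:\,\beta(a\mid s)>0}\pi(a\mid s)\,T(s'\mid s,a)\le T_\pi(s'\mid s).
\end{equation}
Hence $P^\beta G_\pi\le P^\pi$, with equality if $C(\pi)<\infty$. The factor $P^\beta$ contains all the difficulty of predicting observations, and it cancels when two policies are compared.

\subsection{Inverse Model Training}\label{sec:inv}

Let $\mc L(\rho)$ be the sum of $\log\rho(a_t\mid s_t,s_{t+1})$ over all logged transitions. We keep every model that is close to the maximum:
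\begin{equation}\label{eq:conf}
\hat{\mc I}=\Big\{\rho\in\mc I:\ \mc L(\rho)\ge\max_{\rho'\in\mc I}\mc L(\rho')-2\iota\Big\},\qquad \iota=\log\frac{2|\mc I|}{\delta}.
\end{equation}
We keep a set because $P^\beta G^\rho_\pi$ need not have total mass at most one when $\rho$ is wrong. A small error on a rarely logged action can inflate the score of every policy that uses it.

\subsection{Pessimistic Policy Selection}\label{sec:pol}

We compare two likelihoods with the bounded function $\psi(a,b)=(\sqrt a-\sqrt b)/(\sqrt a+\sqrt b)$ of \citet{baraud2018}, where $\psi(0,0)=0$. Let $\hat\E$ denote the average over the videos. Define
\begin{equation}\label{eq:score}
\Lambda(\pi)=\max_{\pi'\in\Pi}\ \min_{\rho'\in\hat{\mc I}}\ \max_{\rho\in\hat{\mc I}}\ \hat\E\,\psi\big(G^{\rho'}_{\pi'},\,G^{\rho}_{\pi}\big).
\end{equation}
This is the largest margin by which a challenger $\pi'$ beats $\pi$ when each is scored with a plausible model that is unfavorable to it. Algorithm~\ref{alg} collects the steps. It needs neither $C$ nor $V$.

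\begin{algorithm}[t]
\caption{PILOT}\label{alg}
\begin{algorithmic}[1]
\STATE \texttt{// Inverse Model Learning}
\STATE Form the set $\hat{\mc I}$ from the log using \eqref{eq:conf}.
\STATE \texttt{// Policy Learning}
\STATE Evaluate the likelihoods \eqref{eq:G} on every video.
\STATE Return a policy $\hat\pi\in\Pi$ that minimizes \eqref{eq:score}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds. Let $P^E$ be any law on videos. Fix any $\pi^*\in\Pi$ with $C=C(\pi^*)<\infty$, and let $V=V(\pi^*)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
h^2(P^{\hat\pi},P^E)\ \lesssim\ h^2(P^{\pi^*},P^E)+\frac{\log(2|\Pi||\mc I|/\delta)}{M}+\sqrt{\frac{CV\iota}{N}}+\frac{C\sqrt H\,\iota}{N}.
\end{equation}
\end{theorem}

For a matched expert the first term vanishes, which gives \eqref{eq:intro}. For a mismatched expert, PILOT competes within a constant factor with any covered policy in $\Pi$. This is informative when such a policy can approximately reproduce the expert's videos. The terms in $N$ do not involve $|\Pi|$, so the action labels pay only for the inverse model.

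The factor $\sqrt H$ comes from a property of Markov logs. Coverage immediately transfers the \emph{expected number} of visits to a set from $\beta$ to $\pi^*$. However, a few rare episodes can supply all the logged visits, so this bounds the \emph{probability} of a visit only up to a factor $CH$. Lemma~\ref{lem:transfer} uses an energy inequality to reduce the factor to $O(C\sqrt H)$.

Knowledge of $\beta$ can be replaced by realizability, at the cost of one more term.

\begin{corollary}\label{cor:beta}
Suppose that $\rho^*\in\mc I$, and that the Markov policy $\beta$ is only known to lie in a finite class $\mc B$. Form $\hat{\mc B}$ from the logged actions as in \eqref{eq:conf}, and let the models in \eqref{eq:G} and \eqref{eq:score} range over $\hat{\mc I}\times\hat{\mc B}$. With probability at least $1-2\delta$, the bound \eqref{eq:upper} holds with the additional terms
\[
\frac{\log|\mc B|}{M}+\sqrt{\frac{CH\log(2|\mc B|/\delta)}{N}}.
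\]
\end{corollary}

\subsection{A Matching Lower Bound}\label{sec:low}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $D,M,N,H$ be positive integers, and let $C\ge40$ and $V\ge0$ satisfy $H\ge16(V+1)\log_2(2NH)$. There are a finite state space, two actions, a logging policy $\beta$, and classes with $|\Pi|,|\mc I|\le2^D$ such that the following holds for every learner. For some MDP satisfying Assumption~\ref{ass:main}, and some matched expert $\pi^*\in\Pi$ with $C(\pi^*)\le C$ and $V(\pi^*)\le V$,
\[
h^2(d^{\hat\pi},d^E)\ \ge\ c\min\Big\{1,\ \frac DM+\sqrt{\frac{CVD}{N}}+\frac{C\sqrt H\,D}{N}\Big\}
\]
with probability at least $c$. The learner may be randomized and may return any history-dependent policy.
\end{theorem}

With $\delta=c/2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to constants, both for video laws and for state occupancies. For larger $V\le H$ they agree up to a factor $O(\sqrt{\log(2NH)})$ by monotonicity in $V$, provided that $H\ge32\log_2(2NH)$. Since $\mathrm{KL}\ge h^2$, the lower bound also applies to the finite-horizon version of the SMODICE objective $\mathrm{KL}(d^{\hat\pi}\|d^E)$. The size of the state space in the construction grows with $M$ and $N$.

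\para{Intuition.}
Suppose that two actions change the law of the next state by $\eta$. The log-likelihood then favors the expert's action by about $\eta^2$ per step. An error of order $\eta^2$ in the inverse model can reverse this preference, and detecting such an error takes $\eta^{-4}$ labeled transitions. The log does reveal the effect of each action after $\eta^{-2}$ transitions, but only on average over logged states. In our construction, the expert's states differ from this average through a bit that the learner cannot read.

\section{Offline Imitation with a State Discriminator}

The intuition above suggests reweighting the log toward the expert's states. The discriminator of SMODICE represents exactly these weights.

\para{Problem setting.}
The expert is matched, with $P^E=P^{\pi^*}$, and the learner knows a bound $C\ge C(\pi^*)$.

\begin{assumption}\label{ass:disc}
The learner has a finite class $\mc W$ of nonnegative functions of the state. It contains $w^*(s)=d^{\pi^*}_t(s)/d^\beta_t(s)$ for $s\in\mc S_t$ and $t\le H$, where $0/0=0$.
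\end{assumption}

Equivalently, the optimal classifier between expert and logged states is realizable.

\para{Intuition.}
We now use inverse models only to propose tests. The pair $(\pi^*,w^*)$ reproduces the expert's transitions from the log, so it passes every test, including those proposed by a wrong model. A wrong policy fails the test proposed by $\rho^*$, whichever weights accompany it. No inverse model has to be estimated, so no estimation bias enters.

\para{Derivation.}
Draw one uniformly random transition from each video and from each logged episode. Let $\hat\E_E$ and $\hat\E_O$ be the two sample averages. Call $(\pi,w)\in\Pi\times\mc W$ \emph{feasible} if $w(s)\pi(a\mid s)\le C\beta(a\mid s)$ everywhere. For such a pair, put $W(s,a)=w(s)\pi(a\mid s)/\beta(a\mid s)$ and
\begin{equation}\label{eq:gamma}
\Gamma(\pi,w)=\max_{\pi'\in\Pi,\ \rho\in\mc I}\Big\{\hat\E_E\Big[\chi-\frac{\chi^2}4\Big]-\hat\E_O\Big[W\Big(\chi+\frac{\chi^2}4\Big)\Big]\Big\},
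\qquad
\chi=\frac{g^\rho_{\pi'}-g^\rho_\pi}{g^\rho_{\pi'}+g^\rho_\pi},
\end{equation}
again with $0/0=0$. Let $(\hat\pi,\hat w)$ minimize $\Gamma$ over feasible pairs.

\begin{theorem}\label{thm:disc}
Suppose Assumptions~\ref{ass:main} and~\ref{ass:disc} hold, the expert is matched, and $C\ge C(\pi^*)$ is known. With probability at least $1-\delta$,
\[
h^2(P^{\hat\pi},P^E)\ \lesssim\ H\Big(\frac1M+\frac CN\Big)\log\frac{2|\Pi||\mc I||\mc W|}{\delta}.
\]
\end{theorem}

With classes of size $2^D$, this estimator needs $O(HD/\varepsilon^2)$ videos and $O(CHD/\varepsilon^2)$ logged episodes. Without the discriminator, the cost in the range of Theorem~\ref{thm:lower} is $\Omega(CVD/\varepsilon^4)$ logged episodes for every $M$. We do not claim that the dependence on $H$ in Theorem~\ref{thm:disc} is optimal.

\section{Related Work}

\para{Offline imitation from observations.}
Our setting follows SMODICE \citep{ma2022}. Other methods for it include LobsDICE \citep{kim2022} and TAILO \citep{yan2023}. \citet{chang2021} prove guarantees for offline imitation under expert coverage with a forward model. With interaction, guarantees are known from discriminator classes with small inherent Bellman error \citep{sun2019} and from forward models with bounded exploration complexity \citep{kidambi2021,li2025}. The estimator in Theorem~\ref{thm:disc} combines tests on state pairs \citep{torabi2019} with a single realizable density ratio, an assumption also used in offline reinforcement learning \citep{zhan2022}.

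\para{Inverse dynamics models.}
\citet{torabi2018} and \citet{baker2022} use inverse models to label videos. The closest analysis is that of \citet{morin2026}, who bound the error of the resulting policy when the labeled transitions come from the expert. Our labels come from another policy, and in that case labeling can be inconsistent. The identity \eqref{eq:bayes} is not new. It underlies label-shift correction \citep{saerens2002}, hindsight credit assignment \citep{harutyunyan2019} and conditional importance sampling \citep{rowland2020}.

\para{Statistical tools.}
\citet{foster2024} analyze behavior cloning through the Hellinger distance between trajectory laws. Tournaments with bounded likelihood comparisons are due to \citet{baraud2017} and \citet{baraud2018}, and \citet{rohatgi2025} apply them to imitation with action labels. Pessimism over a likelihood confidence set appears in \citet{uehara2022}. Our lower bounds borrow two devices: hiding latent structure in a large random state space \citep{foster2022}, and inserting steps that make logged trajectories forget it \citep{jia2024}.

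\section{Conclusion}

We have determined the minimax rate of offline imitation from observations with realizable finite classes of policies and inverse models, a known Markov logging policy, and expert coverage. The bounds match when $C\ge40$ and the horizon exceeds $V+1$ by a logarithmic factor. Ambiguous actions force an $\varepsilon^{-4}$ cost in logged episodes, and for matched experts a realizable state discriminator removes it. It remains open to find the optimal horizon dependence with a discriminator, to obtain sharp rates for unknown or non-Markov logging policies, and to attain these rates without enumerating the classes.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Technical Lemmas}

We use two facts throughout. First, under a Markov policy the actions are independent given the video, and under $\beta$ their conditional laws are $\rho^*(\cdot\mid s_t,s_{t+1})$. Second, $\E_\pi f\le C(\pi)\,\E_\beta f$ for every nonnegative function $f$ of one transition $(s_t,a_t,s_{t+1})$.

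For $\rho\in\mc I$, define
\[
u_\rho(s,s')=\tfrac12h^2\big(\rho(\cdot\mid s,s'),\rho^*(\cdot\mid s,s')\big)\in[0,1],
\qquad
p_\rho=1-\E_\beta\prod_{t=1}^H\big(1-u_\rho(s_t,s_{t+1})\big).
\]
The first lemma is the usual analysis of maximum likelihood.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta/2$, we have $\rho^*\in\hat{\mc I}$, and $p_\rho\le2\iota/N$ for every $\rho\in\hat{\mc I}$.
\end{lemma}
\begin{proof}
Conditioning on the logged states gives $\E\exp\big(\frac12(\mc L(\rho)-\mc L(\rho^*))\big)=(1-p_\rho)^N$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\mc L(\rho)-\mc L(\rho^*)\le2\iota-2Np_\rho\qquad\text{for all }\rho\in\mc I.
\]
Hence $\rho^*\in\hat{\mc I}$. For $\rho\in\hat{\mc I}$ the left side is at least $-2\iota$, which gives the second claim.
\end{proof}

\begin{lemma}[Transfer from a Markov log]\label{lem:transfer}
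Let $u(s,s')\in[0,1]$, write $u_t=u(s_t,s_{t+1})$, and let $p=1-\E_\beta\prod_t(1-u_t)$. There is a set of states $\mc X$ such that
\begin{enumerate}
\item[(i)] $\sum_t\E_\beta[u_t\one\{s_{t+1}\notin\mc X\}]\le2p$;
\item[(ii)] every policy $\pi$ with $C(\pi)<\infty$ visits $\mc X$ with probability at most $16\,C(\pi)\sqrt H\,p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\in\mc S_t$, let $\phi(s)$ be the expectation of $1-\prod_{j\ge t}(1-u_j)$ when $\beta$ is run from $s$. Write $\phi_t=\phi(s_t)$, and let $\mc X=\{\phi>1/2\}$. Then $\phi\in[0,1]$, $\phi_{H+1}=0$, $\E\phi_1=p$, and
\begin{equation}\label{eq:drift}
\E_\beta[\phi_t-\phi_{t+1}\mid s_t]=\E_\beta[u_t(1-\phi_{t+1})\mid s_t]\ge0.
\end{equation}
Summing over $t$ gives $\sum_t\E_\beta[u_t(1-\phi_{t+1})]=p$, which proves (i).

Since the drift in \eqref{eq:drift} is nonnegative and $\phi_t\le1$,
\[
\sum_t\E_\beta(\phi_{t+1}-\phi_t)^2=\sum_t\E_\beta[\phi_{t+1}^2-\phi_t^2]+2\sum_t\E_\beta[\phi_t(\phi_t-\phi_{t+1})]\le2p.
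\]
Also $\E_\beta\phi_t^2\le\E_\beta\phi_t\le p$, so $\sum_t\E_\beta(\phi_{t+1}+\phi_t)^2\le4Hp$. Coverage and Cauchy--Schwarz now give
\[
\E_\pi\max_t\phi_t^2\le\E\phi_1^2+C(\pi)\sum_t\E_\beta|\phi_{t+1}^2-\phi_t^2|\le p+C(\pi)\sqrt{8H}\,p\le4C(\pi)\sqrt H\,p.
\]
Markov's inequality proves (ii).
\end{proof}

Fix $\pi^*$ as in Theorem~\ref{thm:upper}, and write $P=P^{\pi^*}$. The \emph{shortfall} of a model is $S_\rho=(1-G^\rho_{\pi^*}/G_{\pi^*})_+$, with $S_\rho=0$ where $G_{\pi^*}=0$.

\begin{lemma}\label{lem:short}
For every $\rho\in\mc I$, we have $\E_PS_\rho\le12\sqrt{CVp_\rho}+32\,C\sqrt H\,p_\rho$.
\end{lemma}
\begin{proof}
Fix $(s,s')$ and abbreviate $\rho_a=\rho(a\mid s,s')$ and $\rho^*_a=\rho^*(a\mid s,s')$. For $\rho_a^*>0$, let $k(s,a,s')=(1-\rho_a/\rho^*_a)_+$. Under $\pi^*$, the conditional law of the action given $(s,s')$ is $\pi^*(a\mid s)\rho^*_a/(\beta(a\mid s)g_{\pi^*}(s,s'))$. Therefore $g^\rho_{\pi^*}/g_{\pi^*}\ge\E_{\pi^*}[1-k\mid s,s']$. Multiplying over $t$ and using the conditional independence of the actions gives
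\begin{equation}\label{eq:kill}
\E_PS_\rho\le\E_{\pi^*}\Big[1-\prod_t(1-k_t)\Big]\le\E_{\pi^*}\min\Big\{1,\sum_tk_t\Big\}.
\end{equation}

Let $\sigma=\sqrt{2u_\rho(s,s')}$ be the Hellinger distance between the two action laws. Define $q(s,a,s')=(1-\sqrt{\rho_a/\rho_a^*})^2$ if $\rho^*_a\le1/2$, and $q(s,a,s')=\sigma^2$ otherwise. Then
\begin{equation}\label{eq:kq}
\sum_{a:\,\rho_a^*>0}\rho^*_a\,q(s,a,s')\le2\sigma^2=4u_\rho(s,s'),
\qquad
k\le4\sqrt{(1-\rho^*_a)\,q}+2q.
\end{equation}
To check the second inequality, note that $k\le2\sqrt q$ when $\rho^*_a\le1/2$. When $\rho^*_a>1/2$, the Euclidean triangle inequality on the other actions gives $\sqrt{1-\rho_a}\le\sqrt{1-\rho^*_a}+\sigma$. Hence $k\le2(\rho^*_a-\rho_a)_+\le4\sigma\sqrt{1-\rho^*_a}+2\sigma^2$.

Apply Lemma~\ref{lem:transfer} to $u_\rho$. By coverage, \eqref{eq:kq} and part (i),
\[
Q:=\sum_t\E_{\pi^*}[q_t\one\{s_{t+1}\notin\mc X\}]\le8Cp_\rho.
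\]
Split \eqref{eq:kill} according to whether the episode visits $\mc X$. Part (ii), \eqref{eq:kq} and Cauchy--Schwarz give $\E_PS_\rho\le16C\sqrt Hp_\rho+4\sqrt{VQ}+2Q$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $g$ be a fixed function on videos with $|g|\le1$. With probability at least $1-\delta'$,
\[
\hat\E g\le\E_Pg+\tfrac18\E_Pg^2+48\,h^2(P,P^E)+\frac{24\log(1/\delta')}{M}.
\]
\end{lemma}
\begin{proof}
Write $h=h(P,P^E)$. We have $P^E-P=(\sqrt{P^E}-\sqrt P)^2+2\sqrt P(\sqrt{P^E}-\sqrt P)$. So every $f$ with $|f|\le1$ satisfies
\[
\E_{P^E}f\le\E_Pf+h^2+2h\sqrt{\E_Pf^2}\le\E_P[f+f^2]+2h^2.
\]
Take $f=e^{\lambda g}-1$ with $\lambda=1/24$, for which $f+f^2\le\lambda g+3\lambda^2g^2$. Then $\E_{P^E}e^{\lambda g}\le\exp(\lambda\E_Pg+3\lambda^2\E_Pg^2+2h^2)$, and Chernoff's bound applies.
\end{proof}

The last lemma is a known subadditivity property \citep[see][]{jayram2009}. We include a short proof.

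\begin{lemma}\label{lem:chain}
For any policies $\pi,\pi'$, we have $h^2(P^\pi,P^{\pi'})\le10\,\E_\pi\sum_th_t^2$, where $h_t=h(T_\pi(\cdot\mid s_t),T_{\pi'}(\cdot\mid s_t))$.
\end{lemma}
\begin{proof}
Work under $\pi$, and let $R_t=\prod_{j<t}\sqrt{T_{\pi'}(s_{j+1}\mid s_j)/T_\pi(s_{j+1}\mid s_j)}$. Then $R_t^2$ is a supermartingale, and $\E[R_{t+1}\mid s_1,\dots,s_t]=R_t(1-h_t^2/2)$. Let $\tau$ be the first time at which $R_t\ge2$, or $H+1$ if there is none. Then $\gamma:=1-\E R_\tau\le\E\sum_th_t^2$ and $\E(R_\tau-1)^2\le2\gamma$. Since $r\le2(r-1)^2$ for $r\ge2$,
\[
\E R_{H+1}\ge\E[R_\tau\one\{R_\tau<2\}]\ge1-5\gamma.
\]
Finally, $h^2(P^\pi,P^{\pi'})=2(1-\E R_{H+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For $\pi\in\Pi$, let $\psi_\pi=\psi(G_\pi,G_{\pi^*})$. On the support of $P$, put $Z=\sqrt{G_\pi/G_{\pi^*}}$, so that $\psi_\pi=(Z-1)/(Z+1)$. Let $\Delta(\pi)=1-\E_PZ$. By \eqref{eq:bayes}, we have $\E_PZ^2\le1$ and $\Delta(\pi)\ge\frac12h^2(P,P^\pi)$. Since $(z-1)/(z+1)\le(z-1)/2$ for $z\ge0$,
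\[
\E_P\psi_\pi\le-\tfrac12\Delta(\pi),\qquad\E_P\psi_\pi^2\le\E_P(Z-1)^2\le2\Delta(\pi).
\]
Apply Lemma~\ref{lem:conc} to every $\psi_\pi$ and every $S_\rho$. With probability at least $1-\delta/2$, for all $\pi\in\Pi$ and $\rho\in\mc I$,
\begin{equation}\label{eq:emp}
\hat\E\psi_\pi\le-\tfrac14\Delta(\pi)+\xi,\qquad\hat\E S_\rho\le\tfrac98\E_PS_\rho+\xi,
\end{equation}
where $\xi=48h^2(P,P^E)+24\log(2(|\Pi|+|\mc I|)/\delta)/M$. We work on this event and on the event of Lemma~\ref{lem:mle}.

We claim that, on every video,
\begin{equation}\label{eq:pert}
\psi(G_\pi,G^\rho_{\pi^*})\le\psi_\pi+2S_\rho.
\end{equation}
If $S_\rho=0$, this holds because $\psi$ is nonincreasing in its second argument. If $S_\rho=1$, it holds because $|\psi|\le1$. In the remaining case, it follows from the fact that for $b>0$ and $0<\theta<1$,
\[
\psi(a,\theta^2b)-\psi(a,b)=\frac{2(1-\theta)\sqrt{ab}}{(\sqrt a+\theta\sqrt b)(\sqrt a+\sqrt b)}\le2(1-\theta^2).
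\]

Define $F(\pi)=\max_{\rho\in\hat{\mc I}}\hat\E\,\psi(G_\pi,G^\rho_{\pi^*})$ and $\epsilon=3\xi+\frac94\max_{\rho\in\hat{\mc I}}\E_PS_\rho$. By \eqref{eq:emp} and \eqref{eq:pert}, every $\pi\in\Pi$ satisfies $F(\pi)\le-\frac14\Delta(\pi)+\epsilon$. Choosing $\rho'=\rho^*$ in \eqref{eq:score} gives
\[
\Lambda(\pi^*)\le\max_{\pi'}F(\pi')\le\epsilon.
\]
Choosing instead $\pi'=\pi^*$ and $\rho=\rho^*$, and using the antisymmetry of $\psi$, gives
\[
\Lambda(\hat\pi)\ge-F(\hat\pi)\ge\tfrac14\Delta(\hat\pi)-\epsilon.
\]
Since $\Lambda(\hat\pi)\le\Lambda(\pi^*)$, we obtain $h^2(P,P^{\hat\pi})\le2\Delta(\hat\pi)\le16\epsilon$. Lemmas~\ref{lem:mle} and~\ref{lem:short} bound $\epsilon$ by a constant times the right side of \eqref{eq:upper}. The triangle inequality for $h$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:beta}}

Fix $\beta'\in\mc B$. Under $\beta$, let $R=\prod_t\sqrt{\beta'(a_t\mid s_t)/\beta(a_t\mid s_t)}$ and $p'=1-\E R$. The proof of Lemma~\ref{lem:mle} shows that, with probability at least $1-\delta/2$, we have $\beta\in\hat{\mc B}$, and every $\beta'\in\hat{\mc B}$ has $p'\le2\log(2|\mc B|/\delta)/N$.

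Let $u(s)=\frac12h^2(\beta(\cdot\mid s),\beta'(\cdot\mid s))$ and $Y=\prod_t(1-u(s_t))$. Form $\tilde R$ by dividing each factor of $R$ by its conditional mean $1-u(s_t)$, replacing the factor by $1$ if this mean is zero. Then $\E\tilde R=1$ and $R=\tilde RY\le\tilde R$, so $\E[R(1-Y)]\le\E[\tilde R-R]=p'$. Also $\E(R-1)^2\le2p'$. Hence
\[
\E[1-Y]\le2\,\E[R(1-Y)]+\Pr(R<1/2)\le10p'.
\]

For $\beta(a\mid s)>0$, let $k'(s,a)=(1-\beta(a\mid s)/\beta'(a\mid s))_+$, and set $k'=1$ if $\beta'(a\mid s)=0$. Then $k'\le2\sqrt{q'}$, where $q'=(1-\sqrt{\beta'/\beta})^2$ satisfies $\E_\beta[q'\mid s]\le2u(s)$. Lemma~\ref{lem:transfer} and Cauchy--Schwarz give
\[
\E_{\pi^*}\min\Big\{1,\sum_tk'_t\Big\}\lesssim\min\big\{1,\ C\sqrt Hp'+\sqrt{CHp'}\big\}\lesssim\sqrt{CHp'}.
\]
For the model $(\rho,\beta')$, the one-step likelihood of $\pi^*$ is at least $g_{\pi^*}\,\E_{\pi^*}[(1-k)(1-k')\mid s,s']$. Its expected shortfall is therefore at most the bound of Lemma~\ref{lem:short} plus the last display. The proof of Theorem~\ref{thm:upper} now applies with $\mc I\times\mc B$ as the model class. \qed

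\subsection{Proof of Theorem~\ref{thm:disc}}

Let $\E_E$ and $\E_O$ be the population versions of $\hat\E_E$ and $\hat\E_O$. Put $\iota'=\log(4|\Pi|^2|\mc I||\mc W|/\delta)$ and $\xi=8\iota'(1/M+C/N)$. If $\lambda|g|\le1$, Chernoff's bound shows that an average of $n$ independent copies of $g$ is within $\lambda\E g^2+\iota'/(\lambda n)$ of its mean, except with probability $2e^{-\iota'}$. Use $\lambda=1/8$ for the videos and $\lambda=1/(8C)$ for the log. Since $|\chi|\le1$ and $W\le C$, with probability at least $1-\delta$ every expression in braces in \eqref{eq:gamma} is within
\[
\tfrac15\E_E\chi^2+\tfrac15\E_O[W\chi^2]+\xi
\]
of its mean.

The pair $(\pi^*,w^*)$ is feasible, and it satisfies $\E_O[Wf]=\E_Ef$ for every bounded $f(s,s')$. Hence $\Gamma(\pi^*,w^*)\le\xi$.

Now fix any feasible $(\pi,w)$, and take $\pi'=\pi^*$ and $\rho=\rho^*$. At a state $s$, define the subprobability vectors $\mu=T_\beta(\cdot\mid s)g_{\pi^*}(s,\cdot)$ and $\nu=T_\beta(\cdot\mid s)g_\pi(s,\cdot)$, with masses $|\mu|$ and $|\nu|$. Let $\Delta_s=\sum_{s'}(\mu-\nu)^2/(\mu+\nu)$. Since $\chi=(\mu-\nu)/(\mu+\nu)$ on the support of $\mu+\nu$,
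\[
2\sum\mu\chi=\Delta_s+|\mu|-|\nu|,\qquad2\sum\nu\chi=-\Delta_s+|\mu|-|\nu|,\qquad\sum(\mu+\nu)\chi^2=\Delta_s.
\]
If $w(s)>0$, feasibility gives $\nu=T_\pi(\cdot\mid s)$, so $|\nu|=1$ and $\sum\nu\chi\le-\frac12\sum\nu\chi^2$. Therefore $\E_O[W(\chi+\frac9{20}\chi^2)]\le0$.

If the expert visits $s$, then $\mu=T_{\pi^*}(\cdot\mid s)$, so $|\mu|=1$ and $\sum\mu\chi^2\le2\sum\mu\chi$. Moreover, since $\nu\le T_\pi(\cdot\mid s)$,
\[
h_s^2:=h^2\big(\mu,T_\pi(\cdot\mid s)\big)\le2-2\sum\sqrt{\mu\nu}=\sum(\sqrt\mu-\sqrt\nu)^2+1-|\nu|\le2\sum\mu\chi.
\]
Therefore $\E_E[\chi-\frac9{20}\chi^2]\ge\frac1{10}\E_E\chi\ge\frac1{20}\E_Eh_s^2$.

Together these bounds give $\Gamma(\pi,w)\ge\frac1{20}\E_Eh_s^2-\xi$. The minimizer thus has $\E_Eh_s^2\le40\xi$, and Lemma~\ref{lem:chain} gives $h^2(P^E,P^{\hat\pi})\le400H\xi$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We give one family of instances for each of the three terms, and use the family whose term is largest. Below, $c$, $c_0$ and $c_1$ are positive absolute constants, and $c$ may change between lines. The hypothesis on $H$ implies $H\ge128$.

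\subsection{A Common Framework}

\para{Contexts.}
The actions are $\pm1$. Each state records the time and a context $j\in\{0,\dots,D\}$, which is drawn at the start and never changes. Each $j\ge1$ has probability $\zeta/D$, and context $0$ has probability $1-\zeta$. Instances are indexed by $\theta\in\{\pm1\}^D$, and $\theta_j$ matters only in context $j$.

Each state after the first has a \emph{display}. Unless stated otherwise, it shows the last action. An \emph{idle} step changes only the time and the display. In context $0$, every step is idle. In a context $j\ge1$, the first action is $+1$ to \emph{enter}, or $-1$ to move to a marked sink where every step is idle. The logging policy enters with probability $40/C$ and is uniform at all other states. The expert plays $+1$ unless stated otherwise.

The coverage ratio is at most $4$ in context $0$, and it is $C/40$ at the entry step. To prove $C(\pi^*)\le C$, it therefore suffices to bound the ratio by $40$ conditionally on entering. A step that displays the action contributes nothing to the ambiguity.

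\para{A hidden bit.}
In the first two families, states after entry carry a bit $\omega$. It starts at $0$, which we call \emph{clean}, and we call the value $1$ \emph{dirty}. To \emph{redraw} it is to replace it by a fair bit. At time $t$ the state stores the bit as $(z,\omega\oplus\Phi(t,z))$. Here $z$ is drawn uniformly from $\{1,\dots,K\}$ afresh at every step, including idle steps, and $\Phi$ is a binary table that is part of the MDP. The logging policy, the expert and the true inverse model will not depend on $\Phi$. We can thus index $\Pi$ and $\mc I$ by $\theta$ alone.

Draw $\theta$ and $\Phi$ uniformly. Run the learner, and then run one \emph{evaluation episode} of $\hat\pi$ in a fixed context $j$. Compare this with an \emph{ideal experiment}, in which every stored bit is masked by a fresh fair bit. The two can be coupled to agree unless some pair $(t,z)$ occurs twice. This has probability at most $(H+1)(M+N+1)^2/K$, which we make arbitrarily small by taking $K$ large. In the ideal experiment, the stored pairs act only as extra random bits for the learner.

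\para{Reduction to one context.}
Let $\ell_j$ be the squared Hellinger distance between the state occupancies of $\hat\pi$ and the expert, given context $j$. Then $h^2(d^{\hat\pi},d^E)\ge\frac\zeta D\sum_{j\ge1}\ell_j$. Note that $\ell_j$ is at least the mass that $\hat\pi$ puts, in context $j$, on states that the expert never visits.

For each family, we find a number $r$ and random variables $e_j\in[0,1]$, determined by $(\theta,\Phi,\hat\pi)$, such that
\begin{equation}\label{eq:goal}
\ell_j\ge c\,r\,e_j^2\qquad\text{and}\qquad\E e_j\ge c.
\end{equation}
The average of the $e_j$ lies in $[0,1]$ and has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. By convexity, $h^2(d^{\hat\pi},d^E)\gtrsim\zeta r$ with constant probability. The same then holds for some fixed $(\theta,\Phi)$.

\subsection{The Term $\sqrt{CVD/N}$}

Assume $V>0$, and set
\[
L=\lceil V\rceil,\qquad\zeta=\frac VL,\qquad B=\Big\lfloor\frac H{8L}\Big\rfloor,\qquad r=c_0\min\Big\{1,\sqrt{\frac{CDL}{N\zeta}}\Big\},\qquad\eta=\sqrt{\frac rL},
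\]
where $c_0\le1/36$ is chosen below. Then $\eta\le1/6$ and $B\ge H/(16L)\ge\log_2(2NH)$.

\para{Construction.}
After entry there are $L$ rounds, followed by idle steps. A round consists of $B$ \emph{wait} steps, one \emph{test}, and $B$ idle steps. The rounds end within the first $H/2$ steps. At a wait step, the action $+1$ keeps the hidden bit and $-1$ redraws it.

A test leaves the hidden bit unchanged and does not display the action. It displays a signal $(y,o)\in\{\pm1\}\times\{0,1\}$, and adds $y$ to a counter that is stored in the state and starts at zero. Write $\vartheta=\theta_j$. Under action $a$ and hidden bit $\omega$, the signal has probability $\nu_\omega(y,o)(1+af_\vartheta(y,o))$, where
\[
\begin{array}{c|ccc}
 & \nu_0 & \nu_1 & f_\vartheta\\[2pt]\hline
(y,0) & (1-\vartheta\eta y)/2 & 1/6+\vartheta\eta y/2 & (\eta y+\vartheta\eta^2)/(1-\eta^2)\\[2pt]
(y,1) & 0 & 1/3 & -2\vartheta\eta^2/(1-\eta^2)
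\end{array}
\]
The expert plays $\vartheta$ at every test. Direct calculation gives the following facts.
\begin{enumerate}
\item[(a)] We have $|f_\vartheta|\le1/5$, and $f_\vartheta$ has mean zero under both $\nu_0$ and $\nu_1$. So the transitions are well defined. The true inverse model at a test is $(1+af_\vartheta)/2$, whatever the hidden bit is.
\item[(b)] The mixture $\bar\nu=(\nu_0+\nu_1)/2$ equals $1/3$ on each $(y,0)$ and $1/6$ on each $(y,1)$. It does not depend on $\vartheta$.
\item[(c)] At a clean test, $o=0$ and $y$ has probability $(1+(a-\vartheta)\eta y)/2$. At a dirty test, $|\E y|\le2\eta$.
\item[(d)] For fixed $a$, the laws $\bar\nu(1+af_{+1})$ and $\bar\nu(1+af_{-1})$ have KL divergence $O(\eta^4)$. For fixed $a$ and $\omega$, the signal laws for $\vartheta=\pm1$ have KL divergence $O(\eta^2)$.
\end{enumerate}
For (d), the two laws have a common support on which they are bounded below by a constant, and they differ pointwise by $O(\eta^2)$ and $O(\eta)$ respectively. By (c), the expert's signs $y$ are independent and fair. Only tests are ambiguous, so $V(\pi^*)\le\zeta L=V$.

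\para{Coverage.}
Condition on entering, and consider a time at which $n\ge1$ tests have been completed. Under $\beta$, each of the first $n$ rounds contains a redraw with probability at least $1-L2^{-B}\ge1/2$. Given this event, the hidden bits at these tests are independent and fair. By (b), any given signs $y_1,\dots,y_n$ occur together with a clean $n$th test with probability at least
\[
\tfrac12\cdot2^{-(n-1)}\cdot\tfrac{1-\eta}4\ge\tfrac5{24}\,2^{-n}.
\]
The expert produces these signs with probability $2^{-n}$. We lose at most a factor $2$ for each of three further requirements: the bit is currently clean, the display agrees with the expert's, and the next action is the expert's. The ratio is thus at most $8\cdot24/5<40$. For $n=0$ it is at most $8$.

\para{Indistinguishability.}
In the ideal experiment, compare $\theta_j=1$ with $\theta_j=-1$, keeping the other coordinates fixed. The videos have the same law in both cases. A logged episode is affected only if it enters in context $j$, which has probability $40\zeta/(CD)$.

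Call a test \emph{isolated} if its own round contains a redraw and so does the next round, when there is one. Under $\beta$, a test fails to be isolated with probability at most $2^{1-B}$. Reveal the hidden bits at all tests that are not isolated. The joint law of these bits and the wait actions does not depend on $\theta$. Given them, the tests are independent, and an isolated test has signal law $\bar\nu(1+af_\vartheta)$. In the evaluation episode, include every hidden bit in the transcript. By (d), the chain rule and data processing, the KL divergence between the two laws of the data, the output and the evaluation episode is at most
\[
c_1\Big(\frac{N\zeta}{CD}\,L\big(\eta^4+2^{-B}\eta^2\big)+L\eta^2\Big)\le c_1(c_0^2+2c_0).
\]
Choose $c_0$ small and $K$ large. By Pinsker's inequality, the total variation distance in the real experiment is then at most $1/5$.

Given $(\theta,\Phi,\hat\pi)$, let $e_j$ be the expected fraction of the $L$ tests at which the evaluation episode does not play $\theta_j$. All $L$ tests count if it does not enter. Averaged over $\theta_j$, it plays $\theta_j$ at any given test with probability at most $(1+1/5)/2$. Hence $\E e_j\ge2/5$.

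\para{From wrong actions to occupancy error.}
Fix $(\theta,\Phi,\hat\pi)$ and context $j$. Let $\alpha$ be the probability of not entering, and let $\gamma$ be the expected number of dirty tests divided by $L$. The expert never visits the sink or a dirty state, and every dirty test is followed by $B$ idle steps. Therefore
\[
\ell_j\ge\frac\alpha2,\qquad\ell_j\ge\frac{\gamma LB}{H+1}\ge\frac\gamma{32}.
\]

Let $U(s)$ be $-\vartheta/\sqrt L$ times the counter at entered states after the last round, and let $U(s)=0$ elsewhere. At least half of the frames come after the last round. Under the expert's occupancy, $\E U=0$ and $\E U^2\le1$. Under $\hat\pi$, the counter is a martingale with variance at most $L$ plus a drift of size at most $2\eta L$, so $\E U^2\le2+8r\le3$.

By (c), the mean of $-\vartheta y$ is $2\eta$ at a clean test with the wrong action, zero at a clean test with the right action, and at least $-2\eta$ at a dirty test. The expected number of clean tests with the wrong action is at least $L(e_j-\alpha-\gamma)$. So under the occupancy of $\hat\pi$,
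\[
|\E U|\ge\sqrt r\,(e_j-\alpha-2\gamma).
\]
Cauchy--Schwarz gives $|\E_PU-\E_QU|^2\le2h^2(P,Q)(\E_PU^2+\E_QU^2)$ for any laws $P$ and $Q$, so $|\E U|\le\sqrt{8\ell_j}$. Since $\ell_j\le2$ and $r\le1$,
\[
e_j\le66\,\ell_j+\sqrt{8\ell_j/r}\le100\sqrt{\ell_j/r}.
\]

This proves \eqref{eq:goal}, with $\zeta r=c_0\min\{\zeta,\sqrt{CVD/N}\}$. If $V\ge1$, then $\zeta\ge1/2$ and this is the desired term. If $V<1$, then $\zeta=V$, and we obtain the desired term unless $V<CD/N$. In that case $\sqrt{CVD/N}\le CD/N$, so the next family gives a bound at least as large.

\subsection{The Term $C\sqrt H\,D/N$}

Set $L=\lfloor H/10\rfloor$, $r=1$ and $\zeta=\min\{1,c_0C\sqrt HD/N\}$.

\para{Construction.}
On entry, the agent is placed uniformly on the cycle $\mathbb Z_L$, and its position is part of the state. There are $2L$ rounds, followed by idle steps. Each round consists of a \emph{check} and then a \emph{move}. The rounds end within the first $H/2$ steps. A move adds the action to the position. A check away from position $0$ is idle. A check at position $0$ displays $a\theta_j$, and it redraws the hidden bit if $a\ne\theta_j$.

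The expert plays $\theta_j$ at checks at position $0$ and $+1$ elsewhere. Its display is always $+1$ and its bit is always clean. Given $\theta$, consecutive states determine the action. So the true inverse model does not depend on $\Phi$, and $V(\pi^*)=0$.

\para{Coverage.}
Under $\beta$, given entry, the position is uniform at every time. Independently of the position, the display is $+1$ with probability at least $1/2$. Given all positions and actions, the bit is clean with probability at least $1/2$. The next action is the expert's with probability $1/2$. The ratio is thus at most $8$.

\para{Error.}
By Doob's inequality, a simple random walk of $2L$ steps visits at most $1+4\sqrt{2L}$ sites in expectation. From a uniform start on the cycle, it therefore reaches $0$ with probability at most $7/\sqrt L$. Hence the probability that some logged episode makes a check at position $0$ in context $j$ is at most
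\[
N\cdot\frac{40\zeta}{CD}\cdot\frac7{\sqrt L}\le\frac12
\]
when $c_0$ is small. Work in the ideal experiment, and condition on there being no such check. Then $\theta_j$ is a fair sign, independent of the data and of the evaluation episode up to and including the action at its first check at position $0$. So with probability at least $1/2$, one of the following happens in that episode.
\begin{itemize}
\item It does not enter, and spends $H$ frames in the sink.
\item It enters but never makes a check at position $0$. It must then make more than $L/2$ backward moves, since otherwise its first $2L-1$ moves would have net displacement at least $L-1$ and its checks would cover the cycle. Each backward move displays $-1$.
\item It redraws the hidden bit. Its observations are independent of the redrawn values, so the final bit is dirty with conditional probability $1/2$. The bit then stays dirty for at least half of the frames.
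\end{itemize}
Let $e_j$ be the expected fraction of frames that $\hat\pi$ spends, in context $j$, in states that the expert never visits. The three cases give $\E e_j\ge c$ in the ideal experiment, and hence in the real one when $K$ is large. Since $\ell_j\ge e_j\ge e_j^2$, this proves \eqref{eq:goal}, with $\zeta r=\min\{1,c_0C\sqrt HD/N\}$.

\subsection{The Term $D/M$}

This is the usual parametric bound. Set $\zeta=1$ and $r=\eta^2=c_0\min\{1,D/M\}$. There is no hidden bit. The action at the second step is stored in the state for the rest of the episode, and all later steps are idle. At the second step, the expert plays $+1$ with probability $(1+\theta_j\eta)/2$. The coverage ratio given entry is at most $8$, and the ambiguity is zero.

The MDP and the log do not depend on $\theta$. Flipping $\theta_j$ changes the law of the videos by $O(M\eta^2/D)=O(c_0)$ in KL divergence. The two possible expert occupancies in context $j$ are at squared Hellinger distance at least $c\eta^2$. Let $e_j$ indicate that, in context $j$, the occupancy of $\hat\pi$ is at least as close to the wrong one as to the right one. The triangle inequality gives $\ell_j\ge c\,r\,e_j$, and Pinsker's inequality gives $\E e_j\ge2/5$ when $c_0$ is small. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:lower}. \qed

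\end{document}
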